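# Tracking Rates for Tame Riemannian Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** As its stepsize vanishes, stochastic subgradient descent on a tame function approaches the solution set of the subgradient differential inclusion. This is known by compactness, and we ask how fast it happens. We prove a polynomial rate on every analytic Riemannian manifold, with no convexity assumption, for objectives whose analytic pieces meet like the cones of a polyhedral fan. These include one-hidden-layer ReLU networks with arbitrary data, and networks of any depth with generic offsets. Tameness alone gives no such rate. For every $n$ there is a semialgebraic $C^1$ function of two variables for which the distance exceeds the reciprocal of the $n$-fold logarithm of the inverse stepsize. If the metric is only smooth, a piecewise linear objective can make the convergence arbitrarily slow.

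## 1 Introduction

Take the problem
$$\min_{x\in\mathcal M}F(x):=\mathbb E[f(x,\xi)],$$
with $\mathcal M$ a Riemannian manifold and $F$ locally Lipschitz and tame. Given a retraction $R$, Retraction-SGD is the iteration
$$x_{k+1}=R_{x_k}(-\alpha_kg_k),\qquad \mathbb E[g_k\mid\mathcal F_k]\in\partial F(x_k).\tag{1}$$
It is analyzed by comparison with the inclusion
$$\dot\gamma(t)\in-\partial F(\gamma(t)).\tag{2}$$

Aspman, Kungurtsev and Roohi Seraji [1, Theorem 5] state that the interpolated iterates converge in probability to the solution set of (2) as a constant stepsize tends to zero. The Euclidean version is due to Bianchi, Hachem and Schechtman [3]. For diminishing stepsizes, see [2, 7]. None of these results gives a rate. In tame geometry, a Łojasiewicz inequality often turns convergence into polynomial convergence, so it is natural to ask whether it does so here.

Rates are classical for one-sided Lipschitz inclusions [8], which correspond to weakly convex $F$. For convex piecewise linear $F$, see also [16]. These results exclude concave kinks, where solutions branch, and such kinks are typical of ReLU losses.

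For nonconvex tame functions, [5] bounds the long-run effect of gradient errors. The works [6, 14] obtain stationarity rates and diameter bounds by following the iterates along nearby strata. We also follow strata, but we must join the pieces into one exact solution. To our knowledge, no rate for the distance to the solution set was known in this setting.

### 1.1 Contributions

**Structure of the Upper Bounds.** The main result is Theorem 1. For the objectives of Section 3, every curve that satisfies (2) up to an error $\epsilon$ lies within $C\epsilon^c$ of an exact solution. Theorems 2 and 3 deduce polynomial rates for diminishing and constant stepsizes.

An approximate solution may cross the kinks arbitrarily often. We show that it nevertheless stays close to a *bounded* number of analytic arcs. The problem then has finitely many parameters, and the Łojasiewicz inequality applies. Our monotone quantity is modeled on the control functions of Kurdyka, Mostowski and Parusiński [13]. The induction near a kink is related to that of [16]. Using Noetherianity to bound oscillations is an idea found in [10, 17].

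**Structure of the Lower Bounds.** Theorem 4 shows that no fixed iterated logarithm is a valid rate for all semialgebraic objectives, even in the plane. The construction composes logarithmic transition maps, like those in Dulac's problem [12], and traverses them in finite time. Theorem 5 shows that the exponent in the upper bounds cannot be universal, and that the analytic metric cannot be replaced by a smooth one.

**Paper outline.** Section 2 collects background and Section 3 defines the class of objectives. Section 4 states the rates, and Section 5 applies them to the test problems of [1]. Proofs are in the Appendix.

## 2 Background on Riemannian and Subanalytic Geometry

Throughout, $\mathcal M\subset\mathbb R^N$ is a connected analytic submanifold of dimension $d$. Its Riemannian metric need not be the induced one, and is analytic except in Theorem 5(b). The Riemannian distance $\mathbf d$ and the ambient distance $|x-y|$ are comparable on compact sets. Retractions are smooth.

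We use the metric to view the Clarke subdifferential as a subset of $T_x\mathcal M$, and put $G=-\partial F$. Solutions of (2) are absolutely continuous curves that satisfy it almost everywhere. They exist locally from every point [15]. The letters $C>0$ and $c\in(0,1]$ denote constants that may change from line to line.

"Definable" means definable in the o-minimal structure $\mathbb R_{\rm an}$. We use four standard facts [4, 9].

* **(F1)** In a definable family of functions of one variable, the domain of each member can be cut at a uniformly bounded number of points into intervals on which it is monotone and of constant sign.
* **(F2)** Let $\Delta\ge0$ be continuous and definable on a compact set. For small $\delta$, every point with $\Delta\le\delta$ lies within $C\delta^c$ of a zero of $\Delta$.
* **(F3)** A definable function of $\rho$ that tends to $0$ as $\rho\downarrow0$ is $O(\rho^c)$.
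* **(F4)** The ring of analytic germs at a point is Noetherian.

## 3 Conically analytic functions on a Riemannian manifold

A *fan* is a finite family of closed convex polyhedral cones that covers $\mathbb R^d$, is closed under taking faces, and in which any two cones meet in a common face.

**Definition 1 (Conically analytic function).** A function $F:\mathcal M\to\mathbb R$ is *conically analytic* if, for every $o\in\mathcal M$, there are a fan and a homeomorphism $\Phi$ from a neighborhood of $0\in\mathbb R^d$ onto a neighborhood of $o=\Phi(0)$ with the following property. On each $d$-dimensional cone, both $\Phi$ and $F\circ\Phi$ agree with maps that are analytic near $0$, and the first of these has invertible derivative at $0$.

Such a function is locally a continuous selection of finitely many analytic functions. It is therefore locally Lipschitz and tame. The definition excludes cusps between pieces and singular derivatives within a piece. It puts no condition on the signs of the kinks, on critical points, or on tangencies between the flow and the kinks.

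A function that is locally a continuous gluing of analytic functions along a hyperplane arrangement, in some analytic chart, is conically analytic. Nested kinks are covered generically.

**Proposition 1.** *Let $\phi_0,\dots,\phi_n$ be analytic. For $b\in\mathbb R^n$ define*
$$s_j=\phi_j(x,s_1,|s_1|,\dots,s_{j-1},|s_{j-1}|)+b_j,\qquad F_b(x)=\phi_0(x,s_1,|s_1|,\dots,s_n,|s_n|).$$
*Then $F_b$ is conically analytic for almost every $b$.*

The condition verified in the proof is the linear independence kink qualification of Griewank and Walther [11].

## 4 Tracking Rates on a Manifold

### 4.1 Definitions and general assumptions

Let $\mathcal S_T$ be the set of all solutions of (2) on $[0,T]$. The *tracking error* of a curve $x$ is
$$\mathcal E_T(x)=\min\Big\{1,\ \inf_{\gamma\in\mathcal S_T}\ \sup_{0\le t\le T}\mathbf d(x(t),\gamma(t))\Big\}.$$
As in [1, 3], the solution need not start at $x(0)$. This freedom is necessary, because noise can push an iterate across a nearby ridge.

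**Definition 2 (Approximate solution).** An absolutely continuous curve $x$ in $\mathcal M$ is an *$\epsilon$-solution* if, for almost every $t$, the pair $(x(t),\dot x(t))$ lies within $\epsilon$ of the graph of $G$ in $\mathbb R^{2N}$.

**Theorem 1 (Hölder shadowing).** *Let $F$ be conically analytic, $\mathcal K\subset\mathcal M$ compact, and $T>0$. There are $C,c>0$ such that every $\epsilon$-solution $x:[0,T]\to\mathcal K$ satisfies $\mathcal E_T(x)\le C\epsilon^c$.*

For the stochastic statements we assume the following.

**Assumption 1.** The sequence (1) is adapted to $(\mathcal F_k)$, each $g_k$ is $\mathcal F_{k+1}$-measurable, and $\mathbb E[|g_k|^2\mid\mathcal F_k]$ is bounded by a constant. The iterates under consideration stay in a fixed compact set $\mathcal K$.

Put $t_k=\sum_{i<k}\alpha_i$, and let $x^\alpha(t)=x_k$ for $t_k\le t<t_{k+1}$. Geodesic interpolation, as used in [1], moves this curve by at most one step and changes none of the results.

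### 4.2 Diminishing Stepsize

**Theorem 2.** *Let $F$ be conically analytic, let Assumption 1 hold, and let $\alpha_k=a(1+k)^{-b}$ with $a>0$ and $1/2<b\le1$. For every $T$ there is $c>0$ such that, almost surely,*
$$\mathcal E_T\big(x^\alpha(t_n+\cdot)\big)=O(n^{-c}).$$

### 4.3 Constant Stepsize

Now let $\alpha_k\equiv\alpha$.

**Theorem 3.** *Let $F$ be conically analytic and let Assumption 1 hold. For every $T$ there are $C,c>0$, independent of $\alpha$ and of the initial law, such that $\mathbb E\,\mathcal E_T(x^\alpha)\le C\alpha^c$.*

In the lower bounds, $\mathcal M=\mathbb R^2$ and $R$ is the exponential map. The objective is the average of two equally likely semialgebraic losses. The starting point is arbitrary in a fixed nonempty open set, and Assumption 1 holds up to time $T$. We write $\log_n$ for the $n$-fold iterated logarithm.

**Theorem 4 (Iterated logarithms).** *For every $n\ge1$ there is such a problem, with the Euclidean metric and $C^1$ losses, and a time $T$ for which*
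$$\lim_{\alpha\to0}\mathbb P\Big(\mathcal E_T(x^\alpha)\ge\frac1{\log_n(1/\alpha)}\Big)=1.$$

**Theorem 5 (The exponent and the metric).** *There is $T>0$ for which the following hold.*

*(a) For every $c>0$ there is such a problem, with the Euclidean metric and $F$ conically analytic, for which $\mathbb E\,\mathcal E_T(x^\alpha)\ge\alpha^c$ for all small $\alpha$.*

*(b) For every function $\omega$ with $\omega(\alpha)\to0$ as $\alpha\to0$, there is such a problem, with piecewise linear losses and a flat $C^\infty$ metric, for which $\mathbb E\,\mathcal E_T(x^\alpha)\ge\omega(\alpha)$ for all small $\alpha$.*

## 5 Examples

### 5.1 Sparse PCA

Central projection charts on a sphere turn great hyperspheres into affine hyperplanes. Hence the one-component objective $-|Ax|^2+\rho\|x\|_1$ is conically analytic for all data. So is the robust objective $-\|Ax\|_1$, whose kinks are concave.

### 5.2 Low Rank Matrix Completion

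On the manifold of matrices of fixed rank, the entries of $A$ serve as offsets in Proposition 1. Thus $\sum|X_{ij}-A_{ij}|$ is conically analytic for almost every $A$. The truncated loss $\sum\min(|X_{ij}-A_{ij}|,B_{ij})$, which has concave kinks, is covered for almost every $(A,B)$.

### 5.3 ReLU Neural Network with Batch Normalization

Let the incoming weights of each neuron lie on a sphere or in a Euclidean space. With one hidden layer and an analytic loss, the kinks form a hyperplane arrangement in a product chart. Theorems 1–3 therefore apply to every finite data set.

For deeper networks, or for the $\ell_1$ loss, they apply after almost every shift of the arguments of the kinks. This takes one offset per kink and per sample, so generic biases alone are not claimed to suffice.

## 6 Discussion and Conclusions

Tameness does not provide a polynomial rate for the approximation of SGD by its flow. A polynomial rate does hold when the metric is analytic and the pieces of the objective meet without degenerating, even if solutions branch.

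Our exponent comes from (F2) and is not explicit. We do not know whether every continuous selection of analytic functions has a polynomial rate. Nor do we prove that every semialgebraic objective has some iterated logarithm as an upper bound.

## 7 Appendix: Proofs

### 7.1 Preliminary Results

Let $X$ be an analytic vector field near a point $o$ of an analytic manifold, and let $v_1,\dots,v_m$ be analytic maps from a neighborhood of $o$ into $\mathbb R^\ell$. Fix a small closed ball around $o$ and a small $T_0>0$.

A *reference* is an integral curve $z_0$ of $X$, defined for $|t-t_*|\le2T_0$, with $z_0(t_*)$ in the ball. Put
$$a_j(t)=v_j(z_0(t)),\qquad w_j=|a_j|,\qquad e_j=a_j/w_j.$$
Quotients whose denominator vanishes identically are omitted throughout.

**Lemma 1 (Good intervals).** *There is $C_0$ with the following property. For every $\eta\in(0,1]$, the domain of any reference can be cut into open intervals, whose number is bounded in terms of $\eta$. After reversing time and renumbering if necessary, each interval $I=(t_0,t_1)$ satisfies the following, where $\tau=t-t_0$.*

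1. *Each $w_j$ vanishes identically or nowhere, $w_1\le\dots\le w_m$, and all coordinates of all $a_i/w_j$ are monotone.*
2. *$|\dot a_j|\le C_0w_j/\tau$ and $\dot w_j\ge-\beta w_j$, for a function $\beta\ge0$ with $\int_I\beta\le C_0$.*
3. *$|I|\le\eta$ and $\int_I|\dot e_j|\le\eta$. For $i\le j$, the ratio $w_i/w_j$ varies by at most $\eta$.*

*Proof.* Let $h$ be a coordinate of some $v_j$. By (F4), $X^Dh=\sum_{k<D}c_kX^kh$ near $o$, for some $D$ and analytic $c_k$. Thus $f=h\circ z_0$ solves a linear differential equation whose coefficients are holomorphic and uniformly bounded on a complex disc of fixed radius about $t_*$.

Normalize the nonzero functions $f$ by $\max_{k<D}|f^{(k)}(t_*)|=1$. They then form a normal family with no zero limit. Take $T_0$ so small that the real domain lies in the concentric disc of half the radius. For each limit function, choose a circle around this smaller disc on which it has no zero. Hurwitz's theorem, the maximum principle and compactness give
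$$\dot f/f=\sum_\zeta(t-\zeta)^{-1}+O(1)$$
uniformly, where the sum runs over boundedly many complex zeros.

Cut at the real parts of these zeros, for all coordinates $h$, and at the midpoints of the resulting gaps. On the left half of a gap $(t_0,t_2)$ we have $|t-\zeta|\ge\tau$ and $\operatorname{Re}(t-\zeta)^{-1}\ge-1/(t_2-t)$. Hence $|\dot f|\le C|f|/\tau$ and $f\dot f\ge-\beta f^2$, where $\beta=C+C/(t_2-t)$ has bounded integral. Summing over coordinates gives item 2. Right halves are treated by reversing time.

Item 2 passes to subintervals. By (F1), boundedly many further cuts give item 1 and make the ratios $w_i/w_j$ monotone. The coordinates of $e_j$, and the ratios with $i\le j$, are now bounded and monotone. So $O(1/\eta)$ more cuts give item 3. ∎

We call these intervals *$\eta$-good*.

A *$K$-switching curve* is a continuous, nowhere zero curve $u$ in $\mathbb R^\ell$ together with a continuous real function $\psi$. Their domain is a compact subinterval of the domain of a reference, divided into finitely many arcs. Each arc has a label $j$, and $u,\psi$ are $C^1$ on it. With $r=|u|$, $\theta=u/r$ and $E=\psi-\langle a_j,\theta\rangle$, we require
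$$|\dot u-a_j|\le Kr,\qquad |E|\le Kr,\qquad |\dot E|\le K(r+w_j).\tag{3}$$
Time reversal, which changes the signs of $a_j$ and $\psi$, preserves these conditions.

On a given arc we drop the label, and write $\varphi\in[0,\pi]$ for the angle between $a$ and $\theta$. The first inequality in (3) gives
$$|\dot r-w\cos\varphi|\le Kr,\qquad |\dot\theta|\le\frac wr\sin\varphi+K,\qquad \langle a,\dot\theta\rangle\ge\frac{(w\sin\varphi)^2}{r}-Kw\sin\varphi.\tag{4}$$
In the next two proofs, the constants $C$ do not depend on $\eta$.

**Lemma 2 (No peaks).** *For every $K$ there is $\eta$ such that no $K$-switching curve inside an $\eta$-good interval has $r\le\frac23\max r$ at both ends.*

*Proof.* Suppose there is one. Let $p$ be its initial time, and let $h=\max r=r(q)$. The right derivative of $r$ at $q$ is nonpositive, so $\psi(q)\le2Kh$.

On each arc,
$$\dot\psi=\frac{\dot w}{w}(\psi-E)+w\langle\dot e,\theta\rangle+\langle a,\dot\theta\rangle+\dot E.$$
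Since $\dot e\perp e$, we have $|\langle\dot e,\theta\rangle|\le|\dot e|\sin\varphi$. Where $\psi>0$, we also have $w\le w\sin\varphi+\psi+Kr$. At such times, (3), (4) and Lemma 1 give
$$\dot\psi\ge-(\beta+K)\psi+\frac{(w\sin\varphi)^2}r-(|\dot e|+2K)\,w\sin\varphi-\frac{Cr}\tau .$$

Complete the square and use $|\dot e|\le C_0/\tau$. With $\mu=1+\sum_j|\dot e_j|$, we obtain almost everywhere
$$\frac{d}{dt}\psi_+\ge-(\beta+K)\psi_+-\frac{Ch\mu}\tau .$$
This also holds on arcs with $w\equiv0$, where $\psi=E$.

Because $\psi$ is continuous across arcs, Gronwall's inequality applies backward from $q$. It gives $\psi_+(t)\le Ch\,(1+\int_t^q\mu/\tau)$. By Fubini's theorem,
$$\int_p^q\psi_+\le Ch\Big(\eta+\int_I\mu\Big)\le Ch\eta.$$
Since $\dot r\le\psi+2Kr$, it follows that $h/3\le r(q)-r(p)\le Ch\eta$. This is false for small $\eta$. ∎

**Lemma 3 (Bounded turning).** *Fix $K$, $N_1$ and $\rho_0\in(0,1]$. Suppose that a $K$-switching curve satisfies $\int(1+|\dot\theta|)\ge\rho_0$ over every $N_1$ consecutive arcs. Then its number of arcs is at most a constant $n^*$, independent of the curve and of the reference.*

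*Proof.* Each cut point in Lemma 1 meets at most two arcs. It therefore suffices to count the arcs inside one $\eta$-good interval, for a small fixed $\eta$.

Put $\rho=\rho_0/(2N_1)$. Call an arc *long* if $\int w/r\ge\rho$ over it, and *turning* if $\int(w/r)\sin\varphi\ge\rho$. Turning arcs are long. By (4), for small $\eta$ any $N_1$ consecutive arcs include a turning arc.

Differentiating $\cos\varphi=\langle e,\theta\rangle$ gives, almost everywhere,
$$\dot\varphi\le-(w/r)\sin\varphi+K+|\dot e|.$$
For small $\eta$, the angle thus drops by at least $\rho/2$ on a turning arc. It drops by at least $\rho/4$ on a long arc along which $\sin\varphi\ge1/2$. Hence there is $b=b(\rho)\in(0,1)$ such that:

* on a turning arc, $\cos\varphi$ increases by at least $b$;
* on a long arc, $|\cos\varphi|\ge b$ at some time.

We prove by induction on $j$ that a block of consecutive arcs whose long arcs all have labels $\le j$ contains boundedly many arcs. If $j=0$ or $w_j\equiv0$, there are no long arcs, so there are fewer than $N_1$ arcs. For the inductive step, discard the arcs up to and including the first long one. This removes at most $N_1$ arcs.

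*The radius is small.* Let $W(t)=\int_{t_0}^tw_j$, and recall that $|\dot r|\le w+Kr$. On a long arc $[p,q]$ we have $\min r\le W(q)/\rho$. Hence $r(q)\le CW(q)$, and $r(t)\le C(r(p)+W(t))$ along the arc. On any other arc, $r$ changes by a bounded factor, and fewer than $N_1$ such arcs occur in succession. Thus $r\le CW$ on the remaining block.

Item 2 of Lemma 1 gives $W\le e^{C_0}\tau w_j$. Therefore
$$r\le C\tau w_j,\qquad |E|/w_j\le C\eta.\tag{5}$$

*A function of bounded variation.* Let $\chi$ be $\psi/w_j$ truncated to $[-2,2]$, and let $\Lambda=w/w_j$. Where $|\chi|<2$, (3)–(5) give
$$\dot\chi\ge\frac{\Lambda^2\sin^2\varphi}{C\tau}-\Big|\frac d{dt}\frac a{w_j}\Big|-C(1+\Lambda).$$
At such times $\Lambda|\cos\varphi|\le3$, and the middle term is at most $2C_0\Lambda/\tau$ in absolute value. So $\dot\chi\ge0$ whenever $\Lambda$ exceeds a large constant $B$.

Over the times with $\Lambda\le B$, the middle term has integral at most $2Bm\ell$ in absolute value, by item 1 of Lemma 1. Thus the negative variation of $\chi$ is bounded. Since $\chi$ is continuous and bounded, so is its total variation.

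*Conclusion.* Discarding boundedly many arcs, split the block into boundedly many sub-blocks on which $\chi$ varies by at most $b^2/8$. The inductive hypothesis covers any sub-block with no long arc labeled $j$.

In any other sub-block, $|\chi|\ge b-C\eta$ at some time. For small $\eta$, this gives $|\chi|\ge3b/4$ and $\Lambda\ge b/2$ throughout. A turning arc there would have label $\le j$. Along it, $\chi=\Lambda\cos\varphi+O(\eta)$ and $\Lambda$ varies by at most $\eta$. So $\chi$ would increase by at least $b^2/2-C\eta>b^2/8$, which is impossible. The sub-block therefore has fewer than $N_1$ arcs. ∎

### 7.2 Proof of Theorem 1

Fix $o\in\mathcal M$. Refine its fan so that every cone is generated by linearly independent rays, and fix a generator of each ray. Identify a cone with its set $S$ of rays, so that the apex is $S=\emptyset$.

For $x$ near $o$, the vector $\Phi^{-1}(x)$ has unique coefficients $\lambda_i(x)\ge0$ in these generators whose support is a cone. The $\lambda_i$ are continuous selections of analytic functions, hence $L$-Lipschitz for some $L$.

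Let $P_S$ be the image under $\Phi$ of the part of the cone $S$ in a small closed ball. It lies in an analytic submanifold $\widehat P_S$ of the same dimension, to which $F|_{P_S}$ extends analytically. Compose this extension with the Riemannian nearest-point projection onto $\widehat P_S$. This gives an analytic function $F_S$ near $o$, and we put $X_S=-\operatorname{grad}F_S$. The field $X_S$ is tangent to $\widehat P_S$.

If $S\subset S'$, the identity theorem gives $\widehat P_S\subset\widehat P_{S'}$ near $o$, and $F_{S'}=F_S$ on $\widehat P_S$. Clarke's gradient formula gives
$$G(x)=\operatorname{conv}\{X_{S'}(x):S'\text{ maximal},\ x\in P_{S'}\}.\tag{6}$$

A curve $x$ is *$\delta$-traced by $S_1,\dots,S_n$* if its domain splits into $n$ consecutive intervals with the following property. On the $j$-th interval, $x$ stays within $\delta$ of $P_{S_j}$, and within $\delta$ at each time of the integral curve of $X_{S_j}$ with the same initial point.

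A *chain* is a continuous concatenation of integral curves of fields $X_{S_j}$, each contained in its $P_{S_j}$. Arcs of zero duration are allowed. All arcs are short and start near the relevant base point, so their flows are definable. The cones may come from finitely many base points.

**Lemma 4 (Gluing).** *Fix $n$, and let $\epsilon\le\delta$ be small. If an $\epsilon$-solution $x$ is $\delta$-traced by at most $n$ cones, then there is a chain with the same cones and the same initial time that solves (2). Its break times and final time differ from those of the tracing by at most $C\delta^c$. It stays within $C\delta^c$ of $x$ on their common domain.*

*Proof.* There are finitely many sequences of cones, so fix one. Let $\sigma_j$ be the integral curve of $X_{S_j}$ with initial point $p_j$ and duration $s_j$. Let these parameters range over compact definable sets. Define $\Delta$ as the sum over $j$ of
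$$|\sigma_j(s_j)-p_{j+1}|+\max_{t\le s_j}\operatorname{dist}(\sigma_j(t),P_{S_j})+\min\Big\{s_j,\ \max_{t\le s_j}\operatorname{dist}\big((\sigma_j(t),\dot\sigma_j(t)),\operatorname{graph}G\big)\Big\},$$
omitting the first term for the last arc. This function is continuous and definable, and its zeros are chains that solve (2).

For the parameters of the tracing, the first two terms are $O(\delta)$. The third is at most $\sqrt\delta$ if $s_j\le\sqrt\delta$. Otherwise, compare the mean velocities of $\sigma_j$ and $x$ over a window of length $\sqrt\delta$ containing $t$. This shows that $\dot\sigma_j(t)$ lies within $C\sqrt\delta$ of $\operatorname{conv}G(B(\sigma_j(t),C\sqrt\delta))$.

For $p$ in a compact definable set and $v\in\operatorname{conv}G(B(p,\rho))$, consider the supremum of the distance from $(p,v)$ to the graph of $G$. It is definable in $\rho$. It tends to zero with $\rho$, because $G$ is upper semicontinuous with compact convex values. By (F3), it is $O(\rho^c)$.

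Hence $\Delta\le C\delta^c$, and (F2) gives a zero at distance at most $C\delta^c$. The flows are Lipschitz in time and initial point, which gives the conclusion. ∎

**Proposition 2.** *For every cone $S$ there are a neighborhood $U$ of $o$ and constants $T_0,n,C,c$ such that the following holds for small $\epsilon$. Let $x$ be an $\epsilon$-solution in $U$, of duration at most $T_0$, along which $\lambda_i>L\epsilon$ for all $i\in S$. Then $x$ is $C\epsilon^c$-traced by at most $n$ cones containing $S$.*

*Proof.* We use downward induction on $S$. For maximal $S$, (6) and Gronwall's inequality give a tracing by $S$ alone. Now assume the claim for all cones strictly containing $S$, with a common number $N_0$ of cones and a common exponent $c_1$. We shrink $U$ and $T_0$ as needed.

**Coordinates.** Take analytic Fermi coordinates $(z,u)$ about $\widehat P_S$. Here $z\in\widehat P_S$, and $u\in\mathbb R^\ell$ is expressed in an orthonormal normal frame. Put $r=|u|$ and $\theta=u/r$. At $u=0$ the two factors are orthogonal and the second is Euclidean. So for $S'\supset S$,
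$$F_{S'}=F_S(z)-\langle v_{S'}(z),u\rangle+q_{S'},\qquad X_{S'}=(X_S(z),v_{S'}(z))+O(r),\tag{7}$$
with $v_{S'}$ and $q_{S'}$ analytic and $q_{S'}=O(r^2)$. We apply Section 7.1 to the field $X_S$ on $\widehat P_S$ and the maps $v_{S'}$.

For maximal $S'\supset S$, the analytic extensions of the $\lambda_i$ with $i\in S'\setminus S$ are independent equations for $\widehat P_S$. Consequently there is $\kappa>0$ such that, on every $P_{S'}$ with $S'\supset S$,
$$\max_{i\notin S}\lambda_i\ge2\kappa r,\qquad \operatorname{dist}(x,P_S)\le Cr.\tag{8}$$
For $i\notin S$, the function $\lambda_i$ is, on each such piece, the inner product of $u$ with an analytic map. Along a chain whose cones contain $S$ and on which $r>0$, this gives
$$\Big|\frac d{dt}\frac{\lambda_i}r\Big|\le C(1+|\dot\theta|).\tag{9}$$

Every piece within $\epsilon$ of $x(t)$ belongs to a cone containing $S$. So (6) and (7) give $\dot z=X_S(z)+O(r+\epsilon)$ along $x$. If $z_0$ is the reference with $z_0(t_*)=z(t_*)$, then
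$$|z(t)-z_0(t)|\le C_1\Big(\epsilon+\max_{[t_*,t]}r\Big),\tag{10}$$
where $t$ may lie on either side of $t_*$.

**Chains are switching curves.** Consider a chain whose cones contain $S$, with $r>0$ and $|z-z_0|\le4C_1r$. Delete its arcs of zero duration, and put
$$\psi=\frac{F_S(z)-F}{r}.$$
This function is continuous because $F$ is. On an arc with cone $S'$, (7) gives $\dot u=a_{S'}+O(r)$ and
$$E=\langle v_{S'}(z)-v_{S'}(z_0),\theta\rangle-q_{S'}/r.$$
Both $v_{S'}(z)-v_{S'}(z_0)$ and its time derivative are $O(r)$. Also $|\dot\theta|\le|\dot u|/r$, and the derivative of $q_{S'}/r$ is $O(r+|\dot u|)$. Hence (3) holds, with a constant $K$ that is independent of the number of arcs.

By (9), there is $\rho_0\in(0,1]$ such that a change of $\kappa/2$ in some $\lambda_i/r$ forces $\int(1+|\dot\theta|)\ge\rho_0$. Let $n^*$ be given by Lemma 3 for $K$, $N_1=2N_0$ and $\rho_0$, and put $N_2=(n^*+1)N_0$.

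Lemma 4 glues any $C\epsilon^{c_1}$-tracing by at most $N_2$ cones with error $O(\epsilon^{c_2})$, for some $c_2\in(0,1]$. Set $r_\epsilon=\epsilon^{c_2/2}$. Wherever $r\ge r_\epsilon$, the gluing error is $o(r)$.

**Step 1: monotone stretches.** Call a time interval a *monotone stretch* if $r\ge r_\epsilon$ on it, and it has an endpoint $t_*$ such that $r(t)\le2r(t')$ whenever $t$ lies between $t_*$ and $t'$. We claim that, on such an interval, $x$ is $C\epsilon^{c_1}$-traced by at most $N_2$ cones containing $S$.

Starting at the left endpoint, use (8) to choose $i\notin S$ with $\lambda_i\ge2\kappa r$. Wait until $\lambda_i=\kappa r$, then choose again, and so on. During each wait $\lambda_i\ge\kappa r_\epsilon>L\epsilon$. The inductive hypothesis for the cone $S\cup\{i\}$ therefore traces each wait by at most $N_0$ cones.

Suppose that $n^*+1$ waits are completed. Glue their tracings, and restrict the chain to the common domain. By (10), $|z-z_0|\le3C_1r$ along $x$. So, for small $\epsilon$, the chain has $r>0$ and $|z-z_0|\le4C_1r$, and is a $K$-switching curve.

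Over the arcs that belong to any one wait, some $\lambda_i/r$ changes by at least $\kappa/2$. Any $2N_0$ consecutive arcs contain all the arcs of some wait. Lemma 3 thus allows at most $n^*$ arcs. But every wait contributes at least one, a contradiction. So there are at most $n^*+1$ waits in all, and the claim follows.

**Step 2: peaks.** A *peak* of height $h\ge2r_\epsilon$ is an interval on which $\max r=h$ and $r\ge h/2$, with $r=h/2$ at both ends. We claim that the number of peaks with disjoint interiors is bounded.

Suppose there are $4^k$ of them. Between each two consecutive summits, cut at a minimum of $r$. Together with the two outer endpoints, these cuts give $4^k$ adjacent intervals. Let $h_j$ be the maximum of $r$ on the $j$-th interval. At the ends of that interval $r\le h_j/2$, so it contains a peak of height exactly $h_j$.

Choose an index with the largest $h_j$. Pass to the longer of the two blocks of indices on either side of it, and repeat. This can be done $2k$ times. Let $t_*$ lie in the last interval chosen. For each chosen index $j$, we have $r\le h_j$ on its interval and at all times between that interval and $t_*$. By (10), a *single* reference therefore satisfies $|z-z_0|\le3C_1r$ on all $2k$ chosen peaks.

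A peak is a monotone stretch. By Step 1 and gluing, each chosen peak carries a $K$-switching curve for this reference, with $r\le\frac23\max r$ at both ends. By Lemma 2, each chosen peak contains a cut point of Lemma 1, for one fixed $\eta$. There are boundedly many cut points, and each lies in at most two peaks. Hence $k$ is bounded.

**Step 3: decomposition.** Divide the domain of $x$, from left to right, into maximal closed intervals on which
$$r(t')\le2\max\{r(t),r(t''),r_\epsilon\}\qquad\text{whenever }t\le t'\le t''.\tag{11}$$
By maximality and continuity, each interval except the last contains a triple with equality in (11), and hence a peak. By Step 2, there are boundedly many intervals.

Cut each interval at a minimum point $t_*$ of $r$. On each side of $t_*$, cut again at the time nearest to $t_*$ with $r\ge3r_\epsilon$, if there is one. By (11), the part beyond this time is a monotone stretch, which Step 1 covers. On the other part $r\le3r_\epsilon$. By (8) and (10), that part is $Cr_\epsilon$-traced by $S$ alone. This completes the induction. ∎

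*Proof of Theorem 1.* We may assume that $\epsilon$ is small. Apply Proposition 2 with $S=\emptyset$, where there is no condition on the $\lambda_i$. Cover $\mathcal K$ by finitely many of the resulting neighborhoods.

The $\epsilon$-solutions in $\mathcal K$ are uniformly Lipschitz. So $[0,T]$ splits into boundedly many short intervals, on each of which the proposition applies. Thus $x$ is $C\epsilon^c$-traced by a bounded number of cones.

Lemma 4 gives a solution within $C\epsilon^c$ of $x$ whose duration differs from $T$ by at most $C\epsilon^c$. Truncate it, or extend it by local existence, to $[0,T]$. ∎

### 7.3 Proof of Theorems 2 and 3

Write $\bar g_k=\mathbb E[g_k\mid\mathcal F_k]$. For $x$ and $R_x(v)$ in $\mathcal K$, we have $|R_x(v)-x-v|\le C|v|^2$. Therefore
$$d_k:=x_{k+1}-x_k+\alpha_k\bar g_k=-\alpha_k(g_k-\bar g_k)+O(\alpha_k^2|g_k|^2).$$

Consider a time window of length $T$ starting at step $n$. With maxima taken over the steps in the window, put
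$$\epsilon=\max_k\alpha_k+\max_k\Big|\sum_{i=n}^kd_i\Big|.$$
Let $\tilde x$ be the affine interpolation of the points $x_k-\sum_{n\le i<k}d_i$. On $(t_k,t_{k+1})$ it lies within $C\epsilon$ of $x_k$ and has velocity $-\bar g_k\in G(x_k)$.

Let $\pi$ be the Euclidean nearest-point projection onto $\mathcal M$, defined near $\mathcal K$. It is smooth, and $D\pi(x_k)\bar g_k=\bar g_k$. For small $\epsilon$, the curve $\pi\circ\tilde x$ is thus a $C\epsilon$-solution in a compact neighborhood of $\mathcal K$. By Theorem 1, the tracking error on the window is at most $C\epsilon^c$. For $\epsilon$ bounded below, this bound is trivial.

For constant steps, Doob's inequality gives $\mathbb E\epsilon\le C\sqrt\alpha$. Jensen's inequality then proves Theorem 3.

For diminishing steps, fix $0<\nu<b-1/2$. The martingale part of $\sum k^\nu d_k$ is bounded in $L^2$, and the remainder is absolutely summable in expectation. So the series converges almost surely. Summation by parts gives $\epsilon=O(n^{-\nu})$, which proves Theorem 2. ∎

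### 7.4 Proof of Theorem 4

Use coordinates $(s,y)$, and let $Q=[-4,-2]\times[-\frac14,\frac14]$. Start SGD within $1/8$ of $(-3,0)$. A solution starting outside $Q$ is at distance at least $1/8$ at time zero, so only solutions starting in $Q$ matter.

Let $\phi$ be the even function with $\phi(0)=0$ and $\phi'(q)=\min(q,2-q)_+$ for $q\ge0$. Define
$$H(s,y)=\begin{cases}s^2|y|^{3/2},&s\le0,\\ -(1-v)^2v^4\phi(y/v^3),&v=j-s\in(0,1],\quad j=1,\dots,n+2,\\ 0,&s\ge n+2.\end{cases}$$
Put $F=-s+H$ and $f=F+\xi y$, where $\xi=\pm1$ with equal probability. The function $H$ and its first derivatives tend to zero at the edges of each strip. So $f$ is $C^1$ and semialgebraic.

For $s\le0$ we have $H_s\le0$. For $s\ge0$, the bounds $\phi\le1$ and $|q\phi'(q)|\le1$ give
$$|H_s|\le2(1-v)v^4+7(1-v)^2v^3<\tfrac12.$$
Thus every step increases $s$ by at least $\alpha/2$, and all strips are crossed before time $T=2n+12$. Up to that time the iterates stay in a bounded set.

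For $s\ge0$, the drift $-H_y$ is zero or has the sign of $y$. It equals $(1-v)^2y/v^2$ when $|y|\le v^3$.

*Exact solutions.* Take a solution starting in $Q$. While $s\le0$, the quantity $|y|$ is nonincreasing and $1\le\dot s\le2$. While $y\ne0$, the quantity $\sqrt{|y|}$ decreases at rate $\frac34s^2$. The integral of this rate is at least $1$, so the solution reaches the axis $y=0$ before $s=0$.

Inside each strip $|H_y|\le|y|/v^2$. By Gronwall's inequality and continuity, the solution never leaves the axis. In particular, $y(t)=0$ for $t\ge4$.

*The first strip.* For small $v_0\gg\alpha$, the *window* $v_0\le v\le2v_0$ of a strip contains at least $v_0/(2\alpha)$ consecutive iterates. Put $b=\alpha/(16v_0^2)$. In the window, as long as $|y_k|\le v_0^3$,
$$y_{k+1}=(1+b_k)y_k-\alpha\xi_{k+1},\qquad b\le b_k\le16b,\tag{12}$$
where $b_k$ is $\mathcal F_k$-measurable.

In the first strip take $v_0=\log^{-2}(1/\alpha)$. Set $Y=y\sqrt b/\alpha$ and $V=\log(1+Y^2)$. While $|y|<\alpha^{1/4}$, Taylor's formula shows that the conditional mean increment of $V$ is at least
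$$b\Big(\frac{2Y^2}{1+Y^2}+\frac{1-Y^2}{(1+Y^2)^2}\Big)-O(b^{3/2})\ge\frac b4 .$$

Stop when $|y|\ge\alpha^{1/4}$ or the window is left. The total gain of $V$ is at most $C\log(1/\alpha)$. By optional stopping, the expected number of steps is at most $C\log(1/\alpha)/b$. By Markov's inequality, $|y|$ reaches $h_0:=\alpha^{1/4}$ within the window, except with probability $O(v_0\log(1/\alpha))=o(1)$.

*The remaining strips.* By Doob's inequality, with probability tending to one, all partial sums $\alpha\sum\xi_i$ up to time $T$ have modulus at most $\alpha^{1/3}$. We work on this event.

Suppose that $s_k\ge0$ and $|y_k|\ge h$, where $h_0\le h=o(1)$. By symmetry take $y_k>0$. For $l\ge k$ put $\bar y_l=y_l+\alpha\sum_{k<i\le l}\xi_i$. By induction on $l$, the sequence $\bar y_l$ is nondecreasing and $y_l\ge\bar y_l/2\ge h/2$.

In the next strip take $v_0=\log^{-2}(1/h)$. If $y\le v_0^3$ throughout its window, then (12) multiplies $\bar y$ by at least $1+b/2$ at each step. The total factor is at least $e^{c/v_0}>2/h$, which contradicts $y\le v_0^3$. So $y$ exceeds $\log^{-6}(1/h)$ in that strip.

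Apply this in the remaining $n+1$ strips, with $h_{j+1}=\log^{-6}(1/h_j)$. For $j\ge1$, the number $h_j$ is comparable to $(\log_j(1/\alpha))^{-6}$. At the last iterate before time $T$, we therefore have $|y|\ge h_{n+1}/2\ge1/\log_n(1/\alpha)$ for small $\alpha$. At that time every solution from $Q$ is on the axis. ∎

### 7.5 Proof of Theorem 5

Keep $Q$ and the starting points of Section 7.4, and take $T=12$. Let $m$ be a nonincreasing $C^1$ function with $|m'|\le1/2$. Require that $m=1$ for $s\le0$, that $m>0$ for $s<3$, and that $m=0$ for $s\ge3$. In the Euclidean plane put
$$F=-s+\min(|y|,(-s)_+)-(y-m(s))_+,\qquad f=F+\xi\,(y-m(s)),$$
with $\xi=\pm1$ as before. Every step increases $s$ by an amount between $\alpha/2$ and $2\alpha$.

We first show that, for small $\alpha$ and a constant $p>0$,
$$\mathbb E\,\mathcal E_T(x^\alpha)\ge pv\qquad\text{whenever }8\alpha\le v\le\tfrac12\text{ and }m(3-v)<\sqrt\alpha.\tag{13}$$

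A solution from $Q$ reaches the axis before $s=-1$ and stays on it until $s=3$.

For SGD in the valley $0<|y|<-s$, each step either leaves $y$ unchanged or moves it by $2\alpha$ toward the axis. With probability tending to one, $|y|\le2\alpha$ before $s=-1$. This persists until $s\ge-2\alpha$. So the iterates enter $\{s>0\}$ with $y=O(\alpha)$.

From then on, $y$ is its entry value, plus a simple random walk with steps $\pm\alpha$, plus a nonnegative drift. By Donsker's theorem, with probability bounded below, the walk exceeds $2\sqrt\alpha$ at all times between $1$ and $7$ after entry. These times include the whole passage through $3-v\le s\le3$.

On this event $y>m(s)$ during that passage, so the drift of $y$ equals $1$. At the first step with $s\ge3-v/2$, we then have $y\ge v/4$ and $s\le3-v/4$. This point is at distance at least $v/4$ from every solution starting in $Q$. This proves (13).

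In the coordinates $(s,\tilde y)$, where $\tilde y=y+1-m(s)$, the losses are piecewise linear:
$$f=-s+\min(|\tilde y|,(-s)_+)-(\tilde y-1)_++\xi(\tilde y-1).$$

(a) Take $m$ piecewise polynomial and equal to $(3-s)^k$ just to the left of $3$. The coordinate change is an analytic diffeomorphism on each of finitely many vertical strips, so $F$ is conically analytic. Apply (13) with $v=\alpha^{1/(2k)}/2$ and $k$ large.

(b) Enlarging $\omega$, assume that it is continuous, strictly increasing and at least $\alpha$. Choose $m\in C^\infty$ so flat at $3$ that $m(3-\sqrt{\omega(\alpha)})<\sqrt\alpha$ for small $\alpha$. In the coordinates $(s,\tilde y)$, the metric is the flat smooth metric $ds^2+(d\tilde y+m'(s)\,ds)^2$, and the iteration uses its exponential map. By (13), the expected error is at least $p\sqrt{\omega(\alpha)}\ge\omega(\alpha)$ for small $\alpha$. ∎

### 7.6 Proof of Proposition 1

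Fix a sign pattern $\varsigma\in\{-1,0,1\}^n$, and let $Z=\{j:\varsigma_j=0\}$. Run the recursion with $|s_j|$ replaced by $\varsigma_js_j$ for $j\notin Z$, and by a free variable $p_j$ for $j\in Z$. Let $A(x,p,b)\in\mathbb R^Z$ be the resulting vector $(s_j)_{j\in Z}$.

The map $A$ is analytic, and its derivative in $(b_j)_{j\in Z}$ is triangular with unit diagonal. By the parametric form of Sard's theorem, for almost every $b$, zero is a regular value of $A(\cdot,0,b)$ for every pattern. Fix such a $b$ and drop it from the notation.

Let $o$ have pattern $\varsigma$. Complete $A(\cdot,0)$ to an analytic chart centered at $o$ by adding coordinates $y$. For $x$ near $o$ and small $\zeta\in\mathbb R^Z$, induction on $j$ shows that
$$(s_j(x))_{j\in Z}=\zeta\iff A(x,|\zeta|)=\zeta,$$
where $|\zeta|$ is taken coordinatewise.

The implicit function theorem solves $A(x,p)=\zeta$, $y(x)=y$ by an analytic map $x=\Xi(\zeta,p,y)$. Thus $\Phi(\zeta,y)=\Xi(\zeta,|\zeta|,y)$ is a continuous local inverse of the continuous map $x\mapsto((s_j(x))_{j\in Z},y(x))$.

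On each orthant, $\Phi$ and $F_b\circ\Phi$ agree with analytic maps. Fixing all signs in the recursion gives an analytic left inverse of $\Phi$ on that orthant, so its derivative at $0$ is invertible. Definition 1 therefore holds with the fan of orthants. ∎
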